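# ON FALSE LIMITS OF FINITE ELEMENT SCHEMES AND THE MESH INDEPENDENCE OF THE UZAWA METHOD FOR OPTIMAL CONTROL PROBLEMS WITH A NONNEGATIVE STATE

Claude

*Autonomous unpublished manuscript*

**Abstract** — We consider linear-quadratic elliptic control problems on polygons with continuous symmetric coefficients, bounded distributed or Neumann controls, a homogeneous Dirichlet condition, and the state constraint $y\ge0$. They are approximated by lumped linear elements on quasi-uniform meshes. We prove that the discrete solutions can have a false limit. On the standard mesh of a square, for an open set of coefficients, the discrete optimal Neumann controls on one side tend to zero for every target. On every nonconvex polygon, the scheme fails for the Poisson equation with suitable meshes and targets. Nevertheless, the $k$-th iterate of the preconditioned Uzawa method, started from zero, is always within $C(k^{-\gamma}+k^{1/2}\delta_h)$ of the exact control, where $\delta_h\to0$ is the approximation error of the data. Here $\gamma=1/4$ for distributed control, which is sharp, and $\gamma=1/6$ with Neumann control. If the stiffness matrix is a diagonally dominant M-matrix, the iterates converge to the discrete solution at the rate $k^{-\gamma}$ uniformly in the mesh.

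**2020 Mathematics Subject Classification:** 49M25, 49M29, 65K15, 65N12, 65N30.

**Keywords:** state constraint, Uzawa method, mesh independence, Slater condition, discrete maximum principle, corner singularity.

## Introduction

Pointwise state constraints are often regularized before a control problem is solved. Laitinen, Lapin and Lapin [1] proposed a way to avoid this. For a finite element approximation of an elliptic problem with the constraint $y\ge0$, they constructed a preconditioned Uzawa method that converges without regularization and with a mesh-independent step. Their rate estimates, however, degenerate as the regularization vanishes. Two questions remain. Does the unregularized method converge uniformly in the mesh? Does its limit approximate the optimal control?

The usual theory answers neither question. The error estimates for discretization [2]–[4] and regularization [5] assume a Slater point, or a bound separated from the boundary values. Here every state vanishes on the Dirichlet boundary. Related work treats gradient methods whose limit is a measure [6], Uzawa methods for degenerate constraints [7], and the mesh dependence of active set methods [8]. It is also known that the discrete maximum principle can fail on arbitrarily fine meshes [9]. Leykekhman and Pruitt [10] proved that discrete Green functions with an interior pole become positive on smooth plane domains, and observed persistent negative values numerically on a domain with corners.

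We show that both answers are negative in general, and we establish what holds instead. The results, under the assumptions of Section 2.1, are as follows.

1. A single Dirichlet corner can force the limit of the discrete states to vanish in the whole adjoining uncontrolled region (Theorem 2.3). This occurs on the standard mesh of a square for the operator $-4\partial_1^2+6\partial_1\partial_2-4\partial_2^2$.
2. Every nonconvex polygon has quasi-uniform meshes on which the scheme fails for the Poisson equation with control in the entire domain (Theorem 2.4). It fails even for a target whose exact optimal state is positive.
3. In the pure Dirichlet case, omitting the constraint in shrinking neighbourhoods of the vertices restores convergence (Theorem 2.5).
4. The suitably stopped Uzawa iteration converges to the exact control on all quasi-uniform meshes. For monotone schemes no stopping is needed and the rate is mesh independent. For distributed control its exponent is sharp (Theorems 2.1 and 2.2).

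We know of no earlier proof of such a failure for this discretization.

Several tools are borrowed. Comparison with a regularized dual point is used in [6], and early stopping is classical for ill-posed problems [11]. Lemma 2.1 starts from the dual proof of the Lewy–Stampacchia inequality [12]. Lemma 2.2 is a discrete form of the three-annulus argument [13]. Lemma 2.4 adapts contour integrals of discrete exponentials [14] to a stencil with a negative weight; related generating functions for positive weights appear in [15].

## 1. The Uzawa method without Lagrange multipliers

### 1.1. The dual function

Let $U$ be a Hilbert space, $Y=L_2(\Omega)$, $T:U\to Y$ a bounded linear operator, and $y_d\in Y$. Let $U_{ad}\subset U$ be closed, convex and bounded, with $0\in U_{ad}$, and let $\Pi$ be the projection onto it. We write $v^\pm=\max(\pm v,0)$. The problem

$$\text{find }\min\Big\{J(u)=\tfrac12\|Tu-y_d\|^2+\tfrac12\|u\|^2:\ u\in U_{ad},\ Tu\ge0\Big\}\tag{1.1}$$

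has a unique solution $u^*$, with value $J^*$. The Lagrange function

$$\mathcal L(y,u,\eta)=\tfrac12\|y-y_d\|^2+\tfrac12\|u\|^2-(\eta,y-Tu)$$

attains its minimum over $y\ge0$, $u\in U_{ad}$ at $y(\eta)=(y_d+\eta)^+$, $u(\eta)=\Pi(-T^*\eta)$. The minimum equals $-D(\eta)$, where

$$D(\eta)=\tfrac12\|(y_d+\eta)^+\|^2-\tfrac12\|y_d\|^2+\max_{u\in U_{ad}}\big\{-(\eta,Tu)-\tfrac12\|u\|^2\big\}.\tag{1.2}$$

The function $D$ is convex, $D(0)\le0$, and $D\ge-\frac12\|y_d\|^2$. Its gradient $y(\eta)-Tu(\eta)$ is Lipschitz continuous with constant $1+\|T\|^2$. Since $\mathcal L(Tu^*,u^*,\eta)=J^*$, strong convexity gives

$$G(\eta):=D(\eta)+J^*\ge\tfrac12\|u(\eta)-u^*\|^2.\tag{1.3}$$

Fix $\beta\ge1+\|T\|^2$ and $\tau\in(0,2/\beta)$. The Uzawa method is

$$\eta^0=0,\qquad u^k=u(\eta^k),\qquad \eta^{k+1}=\eta^k-\tau\big(y(\eta^k)-Tu^k\big).\tag{1.4}$$

We do not assume that $D$ has a minimizer.

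**Lemma 1.1.** *There is $C=C(\tau,\beta,\|y_d\|)$ such that, for all $\xi\in Y$ and $k\ge1$,*

$$2\tau k\big(D(\eta^k)-D(\xi)\big)+\|\eta^k-\xi\|^2\le\|\xi\|^2+C.\tag{1.5}$$

*Proof.* We have $D(\eta^{j+1})\le D(\eta^j)-\tau(1-\tau\beta/2)\|\nabla D(\eta^j)\|^2$. Thus $D(\eta^j)$ decreases and $\sum_j\|\nabla D(\eta^j)\|^2\le C$. By convexity,

$$\|\eta^{j+1}-\xi\|^2\le\|\eta^j-\xi\|^2-2\tau\big(D(\eta^j)-D(\xi)\big)+\tau^2\|\nabla D(\eta^j)\|^2 .$$

Summation over $j<k$ gives (1.5). □

### 1.2. Rate of convergence with perturbed data

In place of a Slater condition, assume that for some $\kappa\in(0,1]$

$$J^*\le J(u)+C_0\|(Tu)^-\|^\kappa\qquad\forall u\in U_{ad}.\tag{1.6}$$

Let $\tilde T,\tilde y_d$ be other data with $1+\|\tilde T\|^2\le\beta$, and put $\delta=\|\tilde T-T\|+\|\tilde y_d-y_d\|$. A tilde marks objects built from these data, which need not satisfy (1.6).

**Theorem 1.1.** *Let (1.6) hold and $\gamma=\kappa/(4-2\kappa)$. Then for $k\ge1$*

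$$\|\tilde u^k-u^*\|\le C\big(k^{-\gamma}+k^{1/2}\delta\big),\qquad\|\eta^k\|\le Ck^{1/2-\gamma}.\tag{1.7}$$

*For $0<\varepsilon\le1$, the minimizer $\tilde u_\varepsilon$ of $\tilde J(u)+\frac1{2\varepsilon}\|(\tilde Tu)^-\|^2$ on $U_{ad}$ satisfies*

$$\|\tilde u_\varepsilon-u^*\|\le C\big(\varepsilon^\gamma+\varepsilon^{-1/2}\delta\big).\tag{1.8}$$

*The constant depends only on $\tau,\beta,\kappa,C_0$ and bounds for $U_{ad},y_d,\tilde y_d$.*

*Proof.* Put $\varepsilon=1/(\tau k)$ and let $\xi$ minimize $D(\xi)+\frac\varepsilon2\|\xi\|^2$. Then $y=y(\xi)$ and $u=u(\xi)$ satisfy $y-Tu=-\varepsilon\xi$. Hence $\|(Tu)^-\|\le d:=\varepsilon\|\xi\|$. By (1.6) and Young's inequality,

$$G(\xi)+\frac\varepsilon2\|\xi\|^2=J^*-\tfrac12\|y-y_d\|^2-\tfrac12\|u\|^2-\frac{d^2}{2\varepsilon}\le C_0d^\kappa+Cd-\frac{d^2}{2\varepsilon}\le Ck^{-2\gamma}.$$

In particular, $\|\xi\|^2\le Ck^{1-2\gamma}$.

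Formula (1.2) gives $|\tilde D(\eta)-D(\eta)|\le C\delta(1+\|\eta\|)$. Lemma 1.1 for the perturbed data therefore yields

$$G(\tilde\eta^k)+\frac{\|\tilde\eta^k-\xi\|^2}{2\tau k}\le G(\xi)+\frac{\|\xi\|^2+C}{2\tau k}+C\delta\big(1+\|\xi\|+\|\tilde\eta^k-\xi\|\big).$$

By Young's inequality again,

$$G(\tilde\eta^k)+\frac{\|\tilde\e\eta^k-\xi\|^2}{4\tau k}\le C\big(k^{-2\gamma}+k\delta^2\big).$$

For $\delta=0$ this gives the second estimate in (1.7). Lemma 1.1 with $\xi=0$ gives $\|\tilde\eta^k\|\le Ck^{1/2}$, so $\|\tilde u^k-u(\tilde\eta^k)\|\le Ck^{1/2}\delta$. The first estimate now follows from (1.3).

For (1.8), put $d=\|(\tilde T\tilde u_\varepsilon)^-\|$. Strong convexity of the penalized functional and (1.6) give

$$\tfrac12\|\tilde u_\varepsilon-u^*\|^2\le C\delta+\frac{C\delta^2}{\varepsilon}+C_0(d+C\delta)^\kappa-\frac{d^2}{2\varepsilon}\le C\Big(\varepsilon^{2\gamma}+\frac{\delta^2}\varepsilon\Big).\qquad\square$$

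## 2. The state-constrained optimal control problem

### 2.1. Formulation of the problem and its approximation

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon. Let $\Gamma_D\subset\partial\Omega$ be a nonempty finite union of closed segments, $\Gamma_N=\partial\Omega\setminus\Gamma_D$, and $V=\{z\in H^1(\Omega):z|_{\Gamma_D}=0\}$. The matrix $a=(a_{ij})$ is symmetric, positive definite and continuous in $\overline\Omega$, and $a_0\ge0$ is continuous there. The polygonal control region $\Omega_1\subseteq\Omega$ may be empty.

For $u=(f,q)\in U=L_2(\Omega_1)\times L_2(\Gamma_N)$, the state $y=Tu\in V$ solves

$$b(y,z):=\int_\Omega(a\nabla y\cdot\nabla z+a_0yz)\,dx=\ell(u,z):=\int_{\Omega_1}fz\,dx+\int_{\Gamma_N}qz\,d\Gamma\quad\forall z\in V.\tag{2.1}$$

We consider (1.1) with

$$\|u\|^2=r_1\|f\|^2+r_2\|q\|^2,\qquad U_{ad}=\{|f|\le f_d,\ |q|\le q_d\},$$

where $r_1,r_2,f_d>0$ and $q_d\ge0$. We put $q_d=0$ if there is no boundary control, and we assume $U_{ad}\ne\{0\}$.

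Let $\mathcal T_h$ be shape-regular quasi-uniform triangulations resolving $\Omega_1$ and $\Gamma_D$, and let $V_h\subset V$ be the space of linear elements. Let $b_h$ be the form $b$ evaluated by the vertex quadrature rule. Denote its matrix by $L$ and the lumped mass matrix by $M$.

For $z\in V_h$, let $\bar z$ be the function that is constant on the barycentric dual cells and has the same nodal values. Define the discrete state $y_h\in V_h$ and the operator $T_h$ by

$$b_h(y_h,z)=\ell(u,\bar z)\quad\forall z\in V_h,\qquad T_hu=\bar y_h.\tag{2.2}$$

Choose $y_{dh}\in V_h$ with $\bar y_{dh}\to y_d$ in $L_2(\Omega)$. Let $u_h^*$ and $u_h^k$ be the solution of (1.1) and the iterates (1.4) for the data $T_h,\bar y_{dh}$. We take one $\beta\ge1+\sup_h\|T_h\|^2$ for all meshes.

These controls are automatically constant on the dual cells, and for such functions the integrals equal the quadrature sums. Hence $u_h^*$ is the solution of the scheme (2.5) of [1]. The substitution $\eta=M^{-1}L\lambda$ turns the methods (2.26) and (2.34) of [1] into (1.4), and their step conditions into $\tau<2/\beta$. For fixed $h$, the problem is a quadratic program and has a multiplier. Thus $u_h^k\to u_h^*$ by [1, Theorem 1.3].

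If $u_h\rightharpoonup u$, the discrete states are bounded in $V$ and their weak limits solve (2.1). Hence $y_h$ and $T_hu_h$ tend to $Tu$ in $L_2(\Omega)$. Since $T$ is compact,

$$\delta_h:=\|T_h-T\|+\|\bar y_{dh}-y_d\|\to0 .$$

We call the scheme *monotone* if $L_{ij}\le0$ for $i\ne j$ and $\sum_jL_{ij}\ge0$ for all $i$. Finally, put

$$(\kappa,\gamma)=(2/3,\,1/4)\ \text{ if }q_d=0,\qquad(\kappa,\gamma)=(1/2,\,1/6)\ \text{ if }q_d>0 .$$

### 2.2. Rate of convergence of the Uzawa method

**Lemma 2.1.** *For every $u\in U_{ad}$ there is $\hat u$ such that $|\hat u|\le|u|$ pointwise and*

$$T\hat u\ge0,\qquad J(\hat u)\le J(u)+C_0\|(Tu)^-\|^\kappa .$$

*For monotone schemes the same holds for the discrete problems, with $C_0$ independent of $h$.*

*Proof.* We treat both cases together. In the discrete case, truncations are taken nodewise, $b$ means $b_h$, and $\ell(u,z)$ means $\ell(u,\bar z)$. For $t\ge0$,

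$$b\big((w-t)^+,(w-t)^+\big)\le b\big(w,(w-t)^+\big).\tag{2.3}$$

For a monotone scheme this holds because $\sum_jL_{ij}\min(w_j,t)\ge t\sum_jL_{ij}\ge0$ whenever $w_i>t$.

Among the controls between $u$ and $u^+$, let $\hat u$ minimize the energy $b(\hat y,\hat y)$ of its state. Then $|\hat u|\le|u|$, and $\ell(w-\hat u,\hat y)\ge0$ whenever $u\le w\le u^+$. Hence $\hat u=u$ where $\hat y>0$, and $\hat u=u^+$ where $\hat y<0$. By (2.3),

$$b(\hat y^-,\hat y^-)\le-\ell(\hat u,\hat y^-)\le0,$$

so $\hat y\ge0$.

Let $y$ be the state of $u$, and put $z=\hat y-y$ and $v=\hat u-u$. Then $0\le v\le u^-$, and (2.3) gives $z\ge0$. Where $v\ne0$ we have $z=-y$.

For $t>0$ put $z_t=(z-t)^+$, $y_t=(-y-t)^+$ and $m=\ell(u^-,y_t)$. By (2.3),

$$b(z_t,z_t)\le\ell(v,z_t)=\ell(v,y_t)\le m,\qquad b(y_t,y_t)\le\ell(-u,y_t)\le m.$$

Let $d=\|(Tu)^-\|$. This number is bounded, and we may assume $d>0$. We have $\int_\Omega y_t\le d^2/t$, and the set $\{y_t>0\}$ has measure at most $3d^2/t^2$. The trace inequality in $W^{1,1}(\Omega)$ and the Cauchy–Schwarz inequality give

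$$m\le f_d\,\frac{d^2}t+Cq_d\,\frac dt\,m^{1/2}.$$

Consequently,

$$\|z\|\le C(t+m^{1/2})\le C\big(t+d\,t^{-1/2}+q_d\,d\,t^{-1}\big).$$

The choice $t=d^\kappa$ gives $\|z\|\le Cd^\kappa$. The control cost has not increased, so $J(\hat u)\le J(u)+C\|z\|$. □

**Theorem 2.1.** *For all $h$ and $k\ge1$,*

$$\|u_h^k-u^*\|\le C\big(k^{-\gamma}+k^{1/2}\delta_h\big),\tag{2.4}$$

*and the regularized discrete solutions satisfy (1.8) with $\delta=\delta_h$. If the schemes are monotone, then also*

$$\|u_h^k-u_h^*\|\le Ck^{-\gamma},\qquad\|u_h^*-u^*\|\le C\delta_h^{2\gamma/(1+2\gamma)}.\tag{2.5}$$

*The constants are independent of $h$ and $k$.*

*Proof.* Lemma 2.1 gives (1.6), so Theorem 1.1 applies. For monotone schemes it also applies to the discrete problem itself, with $\delta=0$. This gives the first estimate in (2.5). For the second, combine it with (2.4) at $k=\lceil\delta_h^{-2/(1+2\gamma)}\rceil$. □

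**Theorem 2.2.** *For every $\gamma'>1/4$ there is a problem with $\Gamma_D=\partial\Omega$, $\Omega_1=\Omega$, a continuous target and monotone schemes, such that for some $c>0$ and all large $k$*

$$\lim_{h\to0}\|u_h^k-u_h^*\|=\|u^k-u^*\|\ge ck^{-\gamma'}.$$

*Proof.* The equality follows from (2.5) and the continuous dependence of each iterate on the data. It remains to construct the example.

Let $B_\rho$ be the disc of radius $\rho$ about the origin. For $0<\sigma<1$ put $\phi(x)=\operatorname{Re}(|x_2|+\mathrm ix_1)^\sigma$. Then $\phi\ge0$, and $\Delta\phi$ is a positive measure on the line $x_2=0$. Take a radial cutoff $0\le\chi\in C_0^\infty(B_1)$ equal to one near the origin. For small $\alpha>0$ define

$$w=(1+\alpha\chi\phi)^{-1},\qquad\Phi(x)=\Big(x_1,\int_0^{x_2}w(x_1,t)\,dt\Big).$$

Since $|\partial_1w|\le C\alpha|x_2|^{\sigma-1}$, the map $\Phi$ is a $C^1$ diffeomorphism of the plane with Jacobian $w$.

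Let $\Omega\supset B_3$ be an equilateral triangle. Take $r_1=1$, $a_0=0$ and $a=(w^{-1}D\Phi\,D\Phi^T)\circ\Phi^{-1}$. This matrix is continuous and, for small $\alpha$, uniformly close to the identity. Hence equilateral meshes give monotone schemes. After pulling back by $\Phi$, the state equation is $-\Delta y=wf$, and the measure in $J$ is $w\,dx$. We work in these coordinates.

Take $0\le y\in C_0^\infty(B_2)$ with $y=x_2^2/2$ in $B_1$. It is the state of $f=-\Delta y-\alpha\chi\phi$. Moreover, $-\Delta f=\alpha\chi\Delta\phi+g$ with a continuous function $g$. Set $y_d=y+g/w$ and $f_d=1+\max|f|$. For any feasible control $\hat f$ with state $\hat y$,

$$J'(f)(\hat f-f)=\langle\alpha\chi\Delta\phi,\hat y-y\rangle\ge0 .$$

Thus $u^*=f$.

The iterates are $u^k=\Pi p^k$, where $p^k=-T^*\eta^k$ and $\Delta p^k=w\eta^k$. By (1.7), $\|p^k\|_{H^2(B_1)}\le Ck^{1/4}$. So in $B_\rho$, $\rho\le1$, the function $p^k$ differs from an affine function by at most $C\rho k^{1/4}$.

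There is $c_1>0$ such that, for every affine $l$, we have $|\phi-l|>c_1$ on at least half of $B_1$. Otherwise, by compactness, $\phi$ would be affine on a set of positive measure, which analyticity excludes. By homogeneity, $|f-l|>c_1\alpha\rho^\sigma$ on half of $B_\rho$, for all affine $l$ and small $\rho$.

Take $\rho^{1-\sigma}=c_2k^{-1/4}$ with $c_2$ small. Then $|f-p^k|\ge c\rho^\sigma$ on half of $B_\rho$. Since $|f-\Pi p^k|\ge\min(1,|f-p^k|)$,

$$\|u^k-u^*\|\ge c\rho^{1+\sigma}=c'k^{-(1+\sigma)/(4-4\sigma)}.$$

It remains to choose $\sigma$ small. □

### 2.3. Discrete solutions near a corner

Let $\Sigma=\{0<\vartheta<\theta\}$ be a sector with vertex at the origin, where $0<\theta<2\pi$. Put

$$\Sigma_r=\Sigma\cap B_r,\quad\nu=\frac\pi\theta,\quad s=|x|^\nu\sin\nu\vartheta,\quad N(v,r)=r^{-1}\|v\|_{L_2(\Sigma_r)}.$$

A *discrete solution* in $\Sigma_r$ is a finite element function that vanishes on the sides and satisfies $(Lv)_i=0$ at all interior nodes whose basis functions are supported in $\overline\Sigma_r$. We call it *entire* if $r=\infty$, $a=I$ and $a_0=0$. All meshes are shape-regular and quasi-uniform with fixed constants.

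For a cutoff $\chi$, with products taken nodewise, symmetry of $L$ gives

$$(L(\chi v),\chi v)=(Lv,\chi^2v)-\tfrac12\sum_{i,j}L_{ij}v_iv_j(\chi_i-\chi_j)^2.\tag{2.6}$$

The last term is bounded by $C\|\nabla\chi\|_\infty^2\int v^2$, where the integral extends over the triangles on which $\chi$ is not constant. This is a Caccioppoli inequality.

Consider discrete solutions bounded in $L_2(\Sigma_1)$, with mesh sizes tending to zero and uniformly convergent, uniformly elliptic coefficients. By (2.6), a subsequence converges weakly in $H^1(\Sigma_t)$ and strongly in $L_2(\Sigma_t)$ for all $t<1$. Its limit solves the limiting equation and vanishes on the sides. If that equation is the Laplace equation, then

$$v=\sum_{m\ge1}c_m|x|^{m\nu}\sin m\nu\vartheta,\qquad N(v,t)^2=\sum_{m\ge1}\omega_mt^{2m\nu},\tag{2.7}$$

where $\omega_m$ is a positive multiple of $c_m^2$.

**Lemma 2.2.** *(a) There is $R_0$ with the following property. Let $\mu\in\{3\nu/2,7\nu/4\}$, and let $v$ be a discrete solution in $\Sigma_r$, with $r\ge R_0h$ and $|a-I|+r^2a_0\le1/R_0$. Then*

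$$N(v,r)\le2^\mu N(v,r/2)\quad\Longrightarrow\quad N(v,r/2)\le2^\mu N(v,r/4).$$

*(b) On a given mesh, the entire solutions with $N(v,R)=O(R^{3\nu/2})$ as $R\to\infty$ form a space of dimension at most one.*

*Proof.* (a) Otherwise, take counterexamples with $R_0\to\infty$, rescaled so that $r=1$ and $N(v,1/2)=1$. A subsequence has a limit (2.7) with $N(v,1)\le2^\mu$, $N(v,1/2)=1$ and $N(v,1/4)\le2^{-\mu}$. Then

$$0\ge4^{-\mu}N(v,1)^2-2N(v,\tfrac12)^2+4^\mu N(v,\tfrac14)^2=\sum_m\omega_m4^{-m\nu}\big(2^{m\nu-\mu}-2^{\mu-m\nu}\big)^2 .$$

Since $\mu/\nu$ is not an integer, $v=0$. This is a contradiction.

(b) Every element of the space satisfies $N(v,2^{j+1})\le2^{7\nu/4}N(v,2^j)$ for infinitely many $j$. By (a), it does so for all $j\ge j_0$, with $j_0$ independent of $v$.

If the dimension exceeds one, choose nonzero elements $v_j$ orthogonal to $s$ in $L_2(\Sigma_{2^j})$. A subsequence of $v_j(2^j\,\cdot)/N(v_j,2^j)$ converges to a nonzero function (2.7) in $\Sigma$. Its growth is $O(R^{7\nu/4})$, so $c_m=0$ for $m\ge2$. Orthogonality gives $c_1=0$, a contradiction. □

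**Lemma 2.3.** *Let $v_n$ be discrete solutions in $\Sigma_1$ with mesh sizes $h_n\to0$. Suppose their coefficients converge uniformly to continuous elliptic coefficients with $a(0)=I$, and $v_n\to v$ in $L_2(\Sigma_1)$, where $0\le v\not\equiv0$. Let $R_0h_n\le\rho_n\to0$. Then a subsequence of*

$$v_n(\rho_n\,\cdot)/N(v_n,\rho_n)$$

*converges in every $L_2(\Sigma_R)$ to a function $w\ne0$ with $N(w,R)=O(R^{3\nu/2})$. If $\rho_n/h_n$ is bounded, $w$ is an entire solution on a limit of the rescaled meshes. If $\rho_n/h_n\to\infty$, or if $\theta=\pi$, then $w=cs$ with $c>0$.*

*Proof.* Put $\mu=3\nu/2$. We claim that $N(v,r)<2^\mu N(v,r/2)$ for some arbitrarily small $r$.

Harnack's inequality shows that $v>0$. Applied along the bisector, it gives $N(v,r)\ge cr^K$ for some $K$. Hence $N(v,r)\le2^{K+1}N(v,r/2)$ along a sequence $r\to0$. Rescaling along this sequence yields a nonzero nonnegative function (2.7). For this function $c_1>0$, so its ratio $N(\cdot,t)/N(\cdot,t/2)$ tends to $2^\nu<2^\mu$ as $t\to0$. This proves the claim.

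Fix such an $r$, small enough for Lemma 2.2(a). For large $n$, the same strict inequality holds for $v_n$. Iterating that lemma, we obtain

$$N(v_n,\rho')\le C(\rho'/\rho)^\mu N(v_n,\rho),\qquad R_0h_n\le\rho\le\rho'\le r .$$

This gives the convergence and the growth bound. If $\rho_n/h_n$ is bounded, the rescaled nodes and nodal values converge locally along a subsequence, so $w$ is entire. If $\rho_n/h_n\to\infty$, then $w=cs$ by (2.7). If $\theta=\pi$, then $s$ is linear and is an entire solution on every mesh. So $w=cs$ also for bounded $\rho_n/h_n$, by Lemma 2.2(b).

For fixed $\rho$, the integral $\int_{\Sigma_\rho}v_ns$ is positive for large $n$. If $c<0$, it therefore vanishes at some radii $\rho_n'\ge\rho_n$ with $\rho_n'\to0$. The limit for these radii would be a nonzero multiple of $s$ that is orthogonal to $s$ in $L_2(\Sigma_1)$. Hence $c>0$. □

**Lemma 2.4.** *Let $\Sigma$ be spanned by vectors $e_1,e_2$, and let $\theta<\pi/4$. Consider the mesh with nodes $je_1+le_2$, $j,l\ge0$, and edges parallel to $e_1$, $e_2$, $e_1+e_2$. It carries an entire solution $\psi=O(|x|^\nu)$ that takes both signs.*

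*Proof.* Let $\alpha_i$ be the angle between $e_i$ and $e_1+e_2$, so that $\alpha_1+\alpha_2=\theta$. Let $\Delta_1,\Delta_2,\Delta_3$ be the second differences along $e_1,e_2,e_1+e_2$. By the cotangent formula, the discrete equation is

$$\cot\alpha_2\,\Delta_1\psi+\cot\alpha_1\,\Delta_2\psi-\cot\theta\,\Delta_3\psi=0.\tag{2.8}$$

For complex $z$ put

$$P=\frac{\cos(z+\alpha_1)}{\sin\alpha_2},\quad Q=\frac{\cos(z-\alpha_2)}{\sin\alpha_1},\quad X=\frac{P+1}{P-1},\quad Z=\frac{Q+1}{Q-1}.$$

The function $X^jZ^l$ solves (2.8) if

$$\cot\alpha_2\,(Q^2-1)+\cot\alpha_1\,(P^2-1)-\cot\theta\,(P+Q)^2=0 .$$

After multiplication by $\sin\alpha_1\sin\alpha_2\sin\theta$, this is the identity $p^2+q^2-2pq\cos\theta=\sin^2\theta$ for $p=\cos(z+\alpha_1)$, $q=\cos(z-\alpha_2)$. Hence the real function

$$\psi(j,l)=\frac1{2\pi\mathrm i}\oint X^jZ^l\,g(z)\,dz,\qquad g(z)=\cos\nu(z+\alpha_1)=-\cos\nu(z-\alpha_2),$$

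solves (2.8) for $j,l\ge1$. The contour bounds the rectangle $|\operatorname{Re}z|\le\pi$, $|\operatorname{Im}z|\le H$. All poles are real, so $H>0$ is arbitrary.

The function $X^jg$ is even about $z=-\alpha_1$. Its residues at $-\alpha_1\pm(\pi/2-\alpha_2)$ therefore cancel, and $\psi(j,0)=0$. Similarly, $\psi(0,l)=0$.

On the vertical sides, $\operatorname{Re}P<0$ and $\operatorname{Re}Q<0$, so $|X|,|Z|\le1$. Take $H=\log(10n)$, where $n=j+l\ge1$. On the horizontal sides we then have $|X|,|Z|\le1+1/n$. Since $|g(z)|\le e^{\nu|\operatorname{Im}z|}$, it follows that $|\psi(j,l)|\le Cn^\nu$.

The addition formulas give $(PQ+1)/(P+Q)=\cos z/\sin\theta$, that is,

$$XZ=\frac{\cos z+\sin\theta}{\cos z-\sin\theta}.$$

For $0\le t<t_0=\frac{1-\sin\theta}{1+\sin\theta}$, define $\varphi\in(0,\pi/2-\theta]$ by $\cos\varphi=\frac{1+t}{1-t}\sin\theta$. For small $t$, on a fixed contour,

$$\sum_{j\ge0}(tXZ)^j=\frac1{1-t}+\frac{2t\sin\theta}{(1-t)^2}\,\frac1{\cos z-\cos\varphi}.$$

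Taking the residues at $\pm\varphi$, we find

$$\sum_{j\ge0}\psi(j,j)\,t^j=\frac{4t\sin\theta\,\sin\nu\alpha_1}{(1-t)^2}\cdot\frac{\sin\nu\varphi}{\sin\varphi}.\tag{2.9}$$

Both sides are analytic, so (2.9) holds on $[0,t_0)$. We have $\sin\nu\alpha_1>0$, and $\theta<\pi/4$ means that $\nu(\pi/2-\theta)>\pi$. Thus the right-hand side takes both signs, and so do the numbers $\psi(j,j)$. □

### 2.4. False limits of the discrete solutions

Let $O$ be a vertex of $\Omega$, placed at the origin. Assume that, in a fixed neighbourhood of $O$:

- the domain is the cone spanned by two vectors $e_1,e_2$, its boundary belongs to $\Gamma_D$, and it does not meet $\Omega_1$;
- the mesh has nodes $h(je_1+le_2)$ and edges parallel to $e_1$, $e_2$, $e_1+e_2$.

Let $\Omega_0$ be the component of $\Omega\setminus\overline\Omega_1$ adjoining $O$.

**Theorem 2.3.** *Under these assumptions, let the angle between $a(O)^{-1/2}e_1$ and $a(O)^{-1/2}e_2$ be less than $\pi/4$.*

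*(a) If $u_h\rightharpoonup u$ and $T_hu_h\ge0$ along a sequence $h\to0$, then $Tu=0$ in $\Omega_0$.*

*(b) If $y_d$ vanishes outside $\Omega_0$, then $u_h^*\to0$. In particular, for purely Neumann control ($\Omega_1=\emptyset$) this holds for every target.*

*On the other hand, $u^*\ne0$ whenever $0\le y_d\not\equiv0$.*

*Proof.* (a) The limit $y=Tu$ is nonnegative and solves the homogeneous equation in $\Omega_0$. Suppose it does not vanish identically there. By Harnack's inequality, it is then positive in $\Omega_0$.

After a linear change of variables, $a(O)=I$ and $\theta<\pi/4$. Apply Lemma 2.3 to the nonnegative functions $y_h$ near $O$, with radii a fixed large multiple of $h$. We obtain a nonzero nonnegative entire solution of growth $O(R^{3\nu/2})$ on a mesh of the type in Lemma 2.4. By Lemma 2.2(b), it is a multiple of $\psi$. This is impossible, because $\psi$ takes both signs.

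(b) Comparison with the feasible control $0$ gives $\frac12\|u_h^*\|^2\le(T_hu_h^*,\bar y_{dh})$. By (a), the right-hand side tends to zero along every weakly convergent subsequence.

Finally, the constant control $e=(f_d,q_d)$ has $Te>0$ in $\Omega$, by the strong maximum principle. If $0\le y_d\not\equiv0$, then $J'(0)e=-(y_d,Te)<0$, so $u^*\ne0$. □

On the unit square, with mesh diagonals parallel to $(1,1)$, the angle condition reads

$$a_{12}(O)<-\sqrt{a_{11}(O)\,a_{22}(O)/2}.$$

It holds for $a_{11}=a_{22}=4$, $a_{12}=-3$. For the Laplacian, the theorem covers any rhombus with an angle below $45^\circ$, cut along its long diagonal and refined uniformly.

Control in the entire domain does not prevent failure, although it guarantees the discrete Slater condition (2.10) of [1]. Let $\Omega$ be nonconvex, and let

$$a=I,\qquad a_0=0,\qquad\Gamma_D=\partial\Omega,\qquad\Omega_1=\Omega.\tag{2.10}$$

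Let $O$ now be a vertex with the largest angle $\theta>\pi$, so that $\nu<1$. By [16], near $O$ we have

$$Tf=c(f)\,s+w,\qquad\|w\|_{H^2}\le C\|f\|,\tag{2.11}$$

where $c$ is a bounded linear functional on $L_2(\Omega)$. This and the corresponding decompositions at the other vertices give the standard energy error bound $Ch^\nu\|f\|$ for the Ritz projection of $Tf$.

**Theorem 2.4.** *For problem (2.10) on any nonconvex polygon, there are shape-regular quasi-uniform meshes such that $f_h\rightharpoonup f$ and $T_hf_h\ge0$ imply $c(f)=0$. They are uniform refinements of a fixed triangulation, each with one added node.*

*On these meshes, $\liminf_{h\to0}\|u_h^*-u^*\|>0$ whenever $c(u^*)\ne0$. This is the case if $y_d$ is a small positive multiple of the first Dirichlet eigenfunction, and then $Tu^*>0$ in $\Omega$.*

*Proof.* **The meshes.** Fix $m$ with $\theta/m<\min(\pi/2,\theta-\pi)$. Let $A_j$, $0\le j\le m$, be the points of the unit circle with polar angles $j\theta/m$. Tile each of the $m$ subsectors by the lattice of triangles generated by $OA_jA_{j+1}$. This gives an acute triangulation $\mathcal T^0$ of $\Sigma$.

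For small $t>0$ put $B=-tA_1+t^3A_1^\perp$, where $\perp$ denotes counterclockwise rotation by $\pi/2$. Replace $O$ by $B$ in the triangles $OA_jA_{j+1}$, $1\le j<m$. Add the triangles $OA_1B$ and $OBA_m$. Since $\pi+\theta/m<\theta$, the result is a triangulation $\mathcal T^t$ of $\Sigma$.

Choose a triangulation of $\Omega$ whose triangles at $O$ form a scaled copy of the fan $OA_jA_{j+1}$. Refine it uniformly and make the above modification at $O$. Near $O$, the resulting mesh is $h\mathcal T^t$. For fixed $t$, these meshes are shape-regular and quasi-uniform.

**The corner functions.** Let $W^t$ consist of the continuous piecewise linear functions on $\mathcal T^t$ that vanish on $\partial\Sigma$. Since $|D^2s|\le C|x|^{\nu-2}$ and $\nu<1$, the nodal interpolant $Is$ satisfies $\nabla(s-Is)\in L_2(\Sigma)$. Hence $\|\nabla(v-s)\|_{L_2(\Sigma)}$ has a unique minimizer $\psi^t\in W^t$. It is an entire solution, and it is nonzero because $\nabla s\notin L_2(\Sigma)$.

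Taking cutoffs at radii tending to infinity in (2.6), we see that for $v\in W^t$

$$\int_{|x|>1}\frac{v^2}{|x|^2}\,dx<\infty\ \text{ and }\ v_i(Lv)_i\le0\ \ \forall i\quad\Longrightarrow\quad v=0.\tag{2.12}$$

By Hardy's inequality, the integral is finite whenever $\nabla v\in L_2(\Sigma)$.

The nodal negative part of $\psi^0$ is bounded by $|\psi^0-Is|$. It also satisfies the sign condition in (2.12), since $\mathcal T^0$ is acute. So $\psi^0\ge0$, and the strong discrete maximum principle gives $\psi^0(A_1)>0$.

Let $v^t\in W^t$ agree with $\psi^0$ at the old nodes, with $v^t(B)=-t\psi^0(A_1)$. On $OA_1B$ its derivative along $A_1^\perp$ is zero. The angle of $OBA_m$ at $O$ stays away from $0$ and $\pi$. Hence $\nabla v^t$ stays bounded on both thin triangles, and $\nabla(v^t-\psi^0)\to0$ in $L_2$. Therefore

$$\limsup_{t\to0}\|\nabla(\psi^t-s)\|\le\|\nabla(\psi^0-s)\|.$$

Every weak local $H^1$ limit of $\psi^t$ is affine on the old triangles, so it lies in $W^0$. By minimality it equals $\psi^0$. Since $A_1$ is a vertex of an unchanged triangle, $\psi^t(A_1)\to\psi^0(A_1)$.

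The triangle $OA_1B$ has area $t^3/2$, and the energy of $\psi^t$ on it is bounded. Thus

$$|\psi^t(B)+t\psi^t(A_1)|\le Ct^{3/2}.$$

We can therefore fix $t$ so small that $\psi^t(B)<0<\psi^t(A_1)$.

**Passage to the limit.** Let $f_h\rightharpoonup f$, with discrete states $y_h\ge0$. Define $g_h\in V_h$ by $\int g_hz=\int f_h\bar z$ for all $z\in V_h$. Then $g_h\rightharpoonup f$, and $y_h$ is the Ritz projection of $Tg_h$. So the functions $h^{-\nu}(y_h-Tg_h)(h\,\cdot)$ have bounded Dirichlet integrals.

By (2.11) and the embeddings $H^2\subset W^{1,p}$, $p<\infty$, we have $h^{-\nu}(Tg_h)(h\,\cdot)\to c(f)s$ locally in $H^1$. Hence a subsequence of $h^{-\nu}y_h(h\,\cdot)$ converges at every node to an entire solution $\Psi\ge0$ with $\nabla(\Psi-c(f)s)\in L_2(\Sigma)$. By (2.12), $\Psi=c(f)\psi^t$. Since $\psi^t$ takes both signs, $c(f)=0$.

Finally, let $y_d$ be a small positive multiple of the positive first eigenfunction. The unconstrained optimal control and its state are then positive multiples of this eigenfunction, and they are feasible. Hopf's lemma and the maximum principle give $Tu^*\ge\alpha s$ near $O$, for some $\alpha>0$. The remainder in (2.11) is $o(|x|^\nu)$, so $c(u^*)>0$. □

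**Remark 2.1.** Whenever $e=\liminf_{h\to0}\|u_h^*-u^*\|>0$, estimate (2.4) gives constants $k_0,c>0$ such that

$$\|u_h^k-u_h^*\|\ge e/2\qquad\text{for }k_0\le k\le c\,\delta_h^{-2}\text{ and small }h .$$

In the examples above, the iterates therefore approach the exact control first and leave it later. No bound on $\|u_h^k-u_h^*\|$ that tends to zero as $k\to\infty$ can hold uniformly in $h$.

### 2.5. A convergent scheme without regularization

For the Dirichlet problem, only the constraints near the vertices can cause a false limit.

**Theorem 2.5.** *Let $\Gamma_D=\partial\Omega$, $\rho_h\to0$ and $\rho_h/h\to\infty$. Omit the constraint $y_h\ge0$ at the nodes within distance $\rho_h$ of the vertices of $\Omega$. Then, on any meshes as in Section 2.1, the discrete optimal controls converge to $u^*$ in $U$.*

*Proof.* Weak limits of these controls are feasible for (1.1). It suffices to find controls with cost arbitrarily close to $J^*$ that are discretely feasible for all small $h$. Lower semicontinuity and uniqueness then give weak convergence to $u^*$, and convergence of the costs makes it strong.

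Set $u^*$ to zero in a thin strip along $\partial\Omega$ and apply Lemma 2.1. Take a convex combination of the result with a nonzero nonnegative element of $U_{ad}$ of compact support, giving the latter a small weight. We obtain a control $u$ that vanishes near $\partial\Omega$, has $Tu>0$ in $\Omega$, and has cost arbitrarily close to $J^*$.

Suppose that its discrete states satisfy $y_h(x_h)\le0$ at retained interior nodes $x_h\to z$, along a sequence $h\to0$.

We use the following standard consequence of (2.6). Apply it, for the principal part of $L$, to $v$ minus its mean over an annulus. By Poincaré's inequality, the Dirichlet integrals $E(r)$ over concentric interior discs satisfy

$$E(r/2)\le\zeta E(3r)+Cr^2,\qquad r\ge Ch,$$

with $\zeta<1$, provided $v$ and its right-hand side are bounded in $L_2$. Morrey's lemma then gives uniform interior Hölder bounds. Thus our $L_2$ limits are locally uniform in the interior.

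In particular, $z\in\partial\Omega$. Make a linear change of variables so that $a(z)=I$. If $z$ is a vertex, rescale about $z$ by the radii $|x_h-z|$, which are much larger than $h$. By Lemma 2.3, the normalized states tend to $cs$ with $c>0$. The rescaled nodes must then accumulate on a side of the sector, away from its vertex.

In either case we now have discrete solutions, with mesh sizes $h'\to0$, that converge to a positive solution. They are nonpositive at interior nodes approaching a straight part of the boundary.

Let $d\ge ch'$ be the distance from such a node to the boundary. Apply Lemma 2.3 with $\theta=\pi$, centred at the foot of the perpendicular, with radius $\max(d,R_0h')$. The limit is a positive multiple of $s$. Along a subsequence, the rescaled nodes converge to an interior point of the half-plane, where this limit is positive. This is a contradiction. □

## Conclusions

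For the problems of Section 2.1, we have established the following.

- With a monotone scheme, the Uzawa method needs neither regularization nor a Slater point. It converges uniformly in $h$ at the rate $k^{-1/4}$ for distributed control, with a sharp exponent, and at the rate $k^{-1/6}$ with Neumann control.
- Without monotonicity, the discrete solutions can stay a fixed distance from the optimal control. The method then has no mesh-independent rate.
- Stopping the iteration, or regularizing, restores convergence on all quasi-uniform meshes. It suffices that $k\to\infty$ and $k\delta_h^2\to0$, or that $\varepsilon\to0$ and $\delta_h^2/\varepsilon\to0$. In the Dirichlet case one can instead omit the constraints near the vertices.

The counterexamples depend on the state bound coinciding with the Dirichlet data, so they do not contradict [2]–[4]. We do not claim that the exponent $1/6$ or the angle $\pi/4$ is optimal.
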